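\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}

\title[A short proof of the characterization of quadratic CSK families]
{A short proof of the characterization of quadratic Cauchy-Stieltjes Kernel
families by orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\nu$ be a non-degenerate, centered, compactly supported probability
measure. By a theorem of Fakhfakh, the Cauchy-Stieltjes Kernel family generated
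by $\nu$ has a quadratic variance function if and only if its associated
polynomials are $\nu$-orthogonal. We give a short proof, in which both
implications are read from one factorization of power series.
\end{abstract}

\maketitle

\section{Introduction}

The natural exponential families (NEFs) whose variance function is a polynomial
of degree at most two were listed by Morris \cite{Morris}. Orthogonal
polynomials detect them in two ways. Their members are the laws found by Meixner
\cite{Meixner}, whose orthogonal polynomials have a generating function of
exponential type. By a theorem of Feinsilver \cite{Feinsilver}, they are also
the NEFs for which the derivatives of the density with respect to the mean are
orthogonal.

With the kernel $1/(1-\theta x)$ in place of $\exp(\theta x)$, one obtains the
Cauchy-Stieltjes Kernel (CSK) families, studied by Bryc and Ismail \cite{BI},
Bryc \cite{Bryc}, and Bryc and Hassairi \cite{BH}. Fakhfakh
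\cite[Theorem 3.2]{F} proved the analog of Feinsilver's theorem for the CSK
family of a non-degenerate, centered, compactly supported probability measure
$\nu$. Let $P_n(x)$ be the Taylor coefficients of the density $f(x,m)$ in the
mean $m$. Then the $P_n$ are $\nu$-orthogonal if and only if the variance
function $\V$ is quadratic, if and only if they obey a three-term recurrence
with constant coefficients. (The recurrence has to be read for $n\geq2$; see
Remark \ref{R:range}.)

The simplest earlier proof that we know is that of Bryc, Fakhfakh and
M{\l}otkowski \cite[Section 3]{BFM}, who also treat polynomial variance
functions of higher degree. Like \cite{F}, they use a different argument in each
direction. To show that $\V$ is quadratic, they compute $P_2$ and integrate it
against the members of the family, using their means and variances. For the
converse they pass to the recurrence, show that $\int P_n\,d\nu=0$ for $n\geq1$,
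and prove by induction on $k$ that $\int x^kP_n\,d\nu=0$ for $n>k$.

Our purpose is to replace both arguments by one observation. If
$\V(m)=\sum v_km^k$, then
\begin{equation}\label{E:intro}
\Big(v_0-mu-\sum_{i,j\geq1}v_{i+j}\,m^iu^j\Big)
\Big(\sum_{i,j\geq0}m^iu^j\int P_iP_j\,d\nu\;-\;1\Big)=mu .
\end{equation}
The first factor is a function of $mu$ exactly when $\V$ is quadratic. The
second is a function of $mu$ exactly when the $P_n$ are orthogonal. Since the
product is $mu$, the two conditions are equivalent. The identity follows in a
few lines from the formula for $f$ and the fact that a density has integral one.
This equivalence needs no recurrence, no induction and no computation of a
particular $P_n$. It also gives the norms of the $P_n$.

Some of the ingredients are known. That orthogonality amounts to the dependence
of $\int f(x,m)f(x,u)\,\nu(dx)$ on $mu$ alone is the criterion of Asai, Kubo and
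Kuo \cite{AKK}. A closed form of this integral, equivalent to \eqref{E:closed}
below, is derived in \cite[(3.2)]{F} from Cauchy transforms; there it is
differentiated twice and serves for one implication. Bo\.zejko and Demni
\cite[Theorem 2.2]{BD} express the criterion through a divided difference of the
Voiculescu transform, and then identify the measures by a lemma of Anshelevich
\cite{A}. What we add is the form \eqref{E:intro}, in which the coefficients of
$\V$ appear as a Hankel matrix and the criterion is decided by inspection. Apart
from the parametrization by the mean, which is part of the statement, our proofs
assume no result of these papers.

Section 2 introduces the polynomials and establishes \eqref{E:intro}. Section 3
contains the theorem and its proof, followed by the characterization of Meixner
type. Numbered references to \cite{BD,BFM,F} are to the arXiv versions.

\section{The polynomials of a CSK family}

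We recall the exponential case for comparison only, and then turn to the
Cauchy-Stieltjes kernel.

\subsection{NEFs and their polynomials}
Let $\mu$ be a non-degenerate probability measure with mean $m_0$ whose Laplace
transform is finite near $0$. Its NEF consists of the probability measures
proportional to $\exp(\theta x)\mu(dx)$. If $h(x,m)$ is the $\mu$-density of the
member with mean $m$, then $H_n(x)=\partial_m^nh(x,m)|_{m=m_0}$ is a polynomial
of degree $n$; see \cite{Letac}.

\subsection{CSK families and their polynomials}\label{S:CSK}
From now on $\nu$ is a non-degenerate, compactly supported probability measure
with mean $0$. For $\theta$ in the open interval on which $1-\theta x>0$ for all
$x\in\supp\nu$, put
\[
M(\theta)=\int\frac{\nu(dx)}{1-\theta x},\qquad
\nu_\theta(dx)=\frac{\nu(dx)}{M(\theta)(1-\theta x)} .
\]
These probability measures form the CSK family $\K(\nu)$. The mean $m$ of
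$\nu_\theta$ increases strictly with $\theta$ and ranges over an interval
$(m_-,m_+)$ containing $0$; see \cite{Bryc,BH}. We write $\theta=\psi(m)$ and
$Q_m=\nu_{\psi(m)}$, and denote the variance of $Q_m$ by $\V(m)$. The
$\nu$-density of $Q_m$ has the familiar form
\begin{equation}\label{E:density}
f(x,m)=\frac{\V(m)}{\V(m)+m(m-x)} .
\end{equation}
Indeed, integrating $1$ and $x$ against $(1-\theta x)\nu_\theta=\nu/M(\theta)$
gives $1/M(\theta)=1-\theta m$ and $\theta=m/(\V(m)+m^2)$.

The mean and variance of $\nu_\theta$ are analytic in $\theta$, and the mean has
derivative $\int x^2d\nu>0$ at $\theta=0$. Hence $\psi$ and $\V$ are analytic
near $0$, where we write
\[
\V(m)=\sum_{k\geq0}v_km^k,\qquad v_0=\int x^2\,\nu(dx)>0 .
\]
Thus the two hypotheses placed on $\V$ in \cite[Theorem 3.2]{F} always hold. The
family is \emph{quadratic} if $\V$ is a polynomial of degree at most two on
$(m_-,m_+)$. By analytic continuation in $\theta$, this is the same as $v_k=0$
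for all $k\geq3$.

The associated polynomials are the Taylor coefficients
\begin{equation}\label{E:P}
P_n(x)=\frac1{n!}\,\frac{\partial^n}{\partial m^n}f(x,m)\Big|_{m=0},
\qquad n\geq0 .
\end{equation}
In particular $P_0=1$, and we set $P_{-1}=0$. We abbreviate $f(x,m)$ to $f_m$
and use \eqref{E:density} with its denominator cleared:
\begin{equation}\label{E:linear}
\V(m)(f_m-1)=m(x-m)f_m .
\end{equation}
The following facts are known; see \cite[(3.1) and Proposition 3.1]{BFM}.

\begin{proposition}\label{P:basic}
For small $|m|$, the series $f_m=\sum_nP_nm^n$ converges absolutely and
uniformly on $\supp\nu$. Moreover
\begin{equation}\label{E:rec}
xP_n=P_{n-1}+\sum_{k=0}^nv_kP_{n+1-k},\qquad n\geq0,
\end{equation}
and $P_n$ is a polynomial of degree $n$.
\end{proposition}

\begin{proof}
Since $v_0>0$ and $\supp\nu$ is compact, \eqref{E:density} is holomorphic in $m$
and bounded by a constant $C$ on a disc $|m|<r$, with $C$ and $r$ independent of
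$x\in\supp\nu$. Cauchy's estimate $|P_n(x)|\leq Cr^{-n}$ gives the convergence.
Formula \eqref{E:rec} is the coefficient of $m^{n+1}$ in \eqref{E:linear}, and
it gives the degrees because $v_0\neq0$.
\end{proof}

We come to \eqref{E:intro}. For small real $m$ and $u$, define
\begin{align}
g(m,u)&=\int f_mf_u\,d\nu=\sum_{i,j\geq0}m^iu^j\int P_iP_j\,d\nu,
\label{E:g}\\
D(m,u)&=\frac{m\V(u)-u\V(m)}{m-u}=v_0-\sum_{i,j\geq1}v_{i+j}\,m^iu^j .
\label{E:D}
\end{align}
The first expansion holds by uniform convergence. The second, which also defines
$D$ for $m=u$, holds because
$mu^k-um^k=-(m-u)\sum_{i=1}^{k-1}m^iu^{k-i}$ for $k\geq1$.

\begin{lemma}\label{L:key}
As power series in $m$ and $u$, we have $(D-mu)(g-1)=mu$.
\end{lemma}

\begin{proof}
Multiply \eqref{E:linear} by $uf_u$ and integrate. Since $\int f_u\,d\nu=1$,
\[
u\V(m)(g-1)=mu\int(x-m)f_mf_u\,d\nu .
\]
Subtract this from the same equation with $m$ and $u$ exchanged. The terms
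containing the factor $x$ cancel, leaving
\begin{equation}\label{E:closed}
\big(m\V(u)-u\V(m)\big)(g-1)=mu\,(m-u)\,g .
\end{equation}
Division by $m-u$ gives $D\cdot(g-1)=mu\,g$, which is the claim.
\end{proof}

\section{Two characterizations of quadratic CSK families}

The quadratic CSK families were determined in \cite{BI,Bryc}. They are generated
by the free Meixner laws, whose six types are the semicircle, Marchenko-Pastur,
free Pascal, free Gamma, free hyperbolic and free binomial laws. We shall not
need this classification.

\subsection{The characterization of Feinsilver type}
For an NEF, the polynomials $H_n$ are $\mu$-orthogonal exactly when the variance
function is quadratic, and this is in turn equivalent to a three-term recurrence
of a specific form; see \cite{Feinsilver,Letac}. Here is the CSK counterpart. We
call a sequence $\nu$-orthogonal if any two of its terms with distinct indices
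are orthogonal in $L^2(\nu)$. Norms may vanish, so that two-point measures are
covered.

\begin{theorem}[Fakhfakh]\label{T:main}
Let $\nu$ be a non-degenerate, compactly supported probability measure with mean
$0$, and let $P_n$ be given by \eqref{E:P}. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence $(P_n)_{n\geq0}$ is $\nu$-orthogonal.
\item[(ii)] The family $\K(\nu)$ is quadratic.
\item[(iii)] For some real $a_0,a_1,a_2$ and all $n\geq2$,
\[
xP_n(x)=(1+a_2)P_{n-1}(x)+a_1P_n(x)+a_0P_{n+1}(x).
\]
\end{itemize}
When they hold, $\V(m)=a_0+a_1m+a_2m^2$.
\end{theorem}

\begin{proof}
(i)$\iff$(ii). Call a power series $\sum c_{ij}m^iu^j$ \emph{diagonal} if
$c_{ij}=0$ for $i\neq j$. Equivalently, it is unchanged by the substitution
$(m,u)\mapsto(2m,u/2)$. By \eqref{E:g}, statement (i) says that $g-1$ is
diagonal. By \eqref{E:D}, statement (ii) says that $D-mu$ is diagonal, because
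the sums of two distinct positive integers are the integers $k\geq3$. By Lemma
\ref{L:key}, each of these two series is $mu$ divided by the other. The
substitution fixes $mu$, so it fixes one of them if and only if it fixes the
other.

(ii)$\iff$(iii). For $n\geq2$, formula \eqref{E:rec} reads
\[
xP_n=(1+v_2)P_{n-1}+v_1P_n+v_0P_{n+1}+\sum_{k=3}^nv_kP_{n+1-k} .
\]
The polynomials $P_j$ have distinct degrees, so they are linearly independent.
Hence (iii) holds if and only if $(a_0,a_1,a_2)=(v_0,v_1,v_2)$ and $v_k=0$ for
all $k\geq3$.
\end{proof}

The argument has a geometric meaning. The number $D(m,u)$ is the height at which
the secant of the graph of $\V$ through the abscissas $m$ and $u$ meets the
vertical axis. For a parabola, it is a classical fact that this height depends
only on the product of the abscissas: $D=a_0-a_2mu$. Lemma \ref{L:key} then
becomes $g-1=mu/(a_0-(1+a_2)mu)$, so that for all six types
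\[
\int P_n^2\,d\nu=\frac{(1+a_2)^{n-1}}{a_0^{\,n}},\qquad n\geq1 .
\]

\begin{remark}\label{R:range}
No range of $n$ is specified in \cite[Theorem 3.2(iii)]{F}, and the table after
its proof uses $n\geq1$. The range has to be $n\geq2$. By \eqref{E:rec}, the
first two relations are
\[
xP_0=a_0P_1,\qquad xP_1=P_0+a_1P_1+a_0P_2 ,
\]
so the formula in (iii) extends to $n=1$ only if $a_2=0$. For example,
$\nu=(\delta_{-1}+\delta_1)/2$ has $\V(m)=1-m^2$, $P_1=x$ and $P_2=x^2-1$,
whereas that formula at $n=1$ would give $P_2=x^2$.
\end{remark}

\begin{remark}
The same proof yields the orthogonality criterion of \cite[Theorem 1.6]{BFM}:
for an integer $d\geq1$, the function $\V$ is a polynomial of degree at most
$d+1$ if and only if $\int P_n\,d\nu=0$ for $n\geq1$ and $\int P_nP_k\,d\nu=0$
for $k\geq1$, $n\geq2+(k-1)d$. Indeed, $D-mu$ is invertible since $v_0\neq0$. So
Lemma \ref{L:key} shows that $mu$ divides $g-1$, which gives the first
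condition, and that
\[
\sum_{i,j\geq0}m^iu^j\int P_{i+1}P_{j+1}\,d\nu=\frac1{D-mu}.
\]
The second condition says that this series contains only monomials $m^iu^j$ with
$i\leq dj$. Such monomials are closed under multiplication, so by the geometric
series this property passes to reciprocals. For $D-mu$ it means that $v_k=0$ for
all $k\geq d+2$.
\end{remark}

\subsection{The characterization of Meixner type}
Meixner's theorem \cite{Meixner} concerns generating functions of the form
$\exp\{a(z)x+b(z)\}$. Its free version is due to Anshelevich \cite{A}; see also
\cite{BD}. For completeness we deduce the CSK formulation
\cite[Theorem 3.4 and Corollary 3.5]{F}. Here we follow the argument of
\cite{F} and claim no novelty.

A sequence of polynomials $(T_n)$ has a generating function of
\emph{Cauchy-Stieltjes type} if
\begin{equation}\label{E:CS}
\sum_{n\geq0}T_n(x)z^n=\frac{A(z)}{1-\theta(z)x},
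\end{equation}
where $A$ and $\theta$ are real analytic near $0$, with $A(0)=1$, $\theta(0)=0$
and $\theta'(0)\neq0$. The normalization in \cite{F} corresponds to
$\theta'(0)=1$, which can be reached by rescaling $z$.

\begin{theorem}\label{T:Meixner}
Let $\nu$ be as in Theorem \ref{T:main}. A $\nu$-orthogonal sequence of
polynomials $(T_n)$ has a generating function of the form \eqref{E:CS} if and
only if $T_n=t^nP_n$ for some real $t\neq0$ and all $n$. Then
$\theta(z)=\psi(tz)$ and $A(z)=1/M(\psi(tz))$.
\end{theorem}

\begin{proof}
The generating function of $(t^nP_n)$ is $f(x,tz)$, which has the form
\eqref{E:CS} with the stated $\theta$ and $A$. Conversely, let $F(x,z)$ be the
function in \eqref{E:CS}. Then $T_0=1$ and $T_1=\theta'(0)x+A'(0)$. For small
real $z$ we may integrate term by term, by Cauchy's estimate as before.
Orthogonality to $T_0$ and $T_1$ gives
\[
\int F(x,z)\,\nu(dx)=1,\qquad \int xF(x,z)\,\nu(dx)=tz,
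\qquad\text{where } t=v_0\theta'(0).
\]
By the first equality $F(\cdot,z)$ is the density of $\nu_{\theta(z)}$, and by
the second this measure is $Q_{tz}$. Hence $\theta(z)=\psi(tz)$,
$A(z)=1/M(\psi(tz))$ and $F(x,z)=f(x,tz)$.
\end{proof}

\begin{corollary}
For $\nu$ as in Theorem \ref{T:main}, the family $\K(\nu)$ is quadratic exactly
when some $\nu$-orthogonal sequence of polynomials has a generating function of
Cauchy-Stieltjes type.
\end{corollary}

\begin{proof}
By Theorem \ref{T:Meixner}, such a sequence exists if and only if $(P_n)$ is
$\nu$-orthogonal. Now apply Theorem \ref{T:main}.
\end{proof}

\end{document}
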